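# Information Intermediaries in Monopolistic Screening: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kyriazis and Lou (2026) study a monopolist whose customer is informed by an intermediary biased toward quality. Their main result characterizes the optimal finite menu and states that it grows as the bias falls. We show that both parts are false as stated, and we prove corrected versions without persuasion duality. For a uniform prior and a concave marginal cost whose slope varies by at most a factor of two, their characterization holds once the top pool is allowed to be shorter than the others. For a uniform prior and quadratic cost, the menu does grow as the bias falls from $1/3$, and we give its exact size. For any prior with an increasing hazard rate and any strictly convex cost satisfying an interiority condition, no fixed number of items remains optimal as the bias vanishes.

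## 1 Introduction

A buyer who cannot judge a product often asks an adviser, and advisers tend to like quality more than buyers do. A seller who knows this must have each upgrade accepted twice. The adviser must want to recommend it, and the buyer must want to follow the recommendation.

Kyriazis and Lou (2026), henceforth KL, model this situation. Their Propositions 5 and 6 state that, when the bias is low, both requirements bind for every upgrade, and that the number of items rises as the bias falls. These statements cannot be proved at full strength, because they are false. The first fails in KL's own Uniform-Quadratic environment (Example 1). The second fails for a uniform prior and a piecewise linear marginal cost (Section 6).

In this paper, we prove corrected versions by elementary means. The price of an upgrade is limited by the mean of the pool of types it targets, and by the lowest type in that pool plus the bias. For any prior with an increasing hazard rate, these two limits bound profit by an explicit function of an interval partition. For a uniform prior, maximizing the bound amounts to placing points on a line.

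The solution reveals an option that KL's characterization excludes. The seller can offer a premium item to a thin slice of the highest types. The intermediary would like to recommend it more often, but the buyer would then refuse it.

Our exact results are narrower than KL's claims. The characterization requires a uniform prior and a condition on costs, and monotonicity of the menu size is proved only for quadratic cost. For other priors we prove a limiting statement and do not characterize the optimum.

### Related Literature

The model and the question are KL's, and build on Mussa and Rosen (1978) and Maskin and Riley (1984). We know of no other argument for KL's result than their own. It uses dual price functions (Dworczak and Martini, 2019; Dizdar and Kováč, 2020) and two results adapted from Mensch and Ravid (2022). The only fact about persuasion that we import is the description of feasible distributions of posterior means.

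Bergemann, Heumann and Morris (2022) solve the problem without an intermediary. Our vertex argument is a finite version of their use of the extreme points of Kleiner, Moldovanu and Strack (2021). Cutting the state space where feasibility constraints bind also comes from the latter paper and from Arieli et al. (2023). Treating each quality increment as a separate market follows Wilson (1993) and Johnson and Myatt (2003). The link between finite menus and quantization appears in Bergemann, Yeh and Zhang (2021).

### Organization of the Paper

Section 2 sets up the model, and Section 3 bounds profit. Section 4 gives the first counterexample and the corrected characterization. Section 5 counts the items under quadratic cost, Section 6 gives the second counterexample, and Section 7 lists what remains open. Proofs are collected in the Appendix.

## 2 Model

The buyer's type $\theta\in[0,1]$ has distribution $F$, with a positive density $f$ and an increasing hazard rate. The seller posts a finite menu of items $(q,t)\in[0,\bar q]\times\mathbb R_+$ that includes $(0,0)$. The intermediary then commits to a signal about $\theta$. The buyer sees its realization and picks an item, breaking ties toward higher quality. The payoffs of the buyer, the intermediary and the seller are
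$$\theta q-t,\qquad (\theta+b)q-t,\qquad t-c(q),$$
where $b>0$ is the bias. The cost $c$ is increasing, strictly convex and continuously differentiable, with $c(0)=0$. We impose the interiority condition $c'(0)<1\le c'(\bar q)$, so that some trade is profitable and the cap on quality does not bind.

An *outcome* is a finite menu together with a signal that is optimal for the intermediary. It is *optimal* if no outcome is more profitable. When counting items, we count those of positive quality that are sold with positive probability. Unlike KL, we number items from the top, so $q_1$ is the highest quality.

## 3 Preliminary Analysis

A *partition* $P$ is a list of cutoffs $1=x_0>x_1>\dots>x_n\ge0$. Its *pools* are the intervals $[x_j,x_{j-1}]$, and types below $x_n$ are not served. Pool $j$ has mass $m_j$, mean $w_j$ and *gap* $w_j-x_j$. Define
$$s_j=m_1+\dots+m_j,\qquad p_j=\min\{w_j,\;x_j+b\}.$$
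We call $p_j$ the *price* of pool $j$.

Take qualities $\bar q\ge q_1\ge\dots\ge q_n\ge q_{n+1}=0$. Selling the upgrade from $q_{j+1}$ to $q_j$ to the top $j$ pools, at $p_j$ per unit of quality, yields
$$\Pi(P,\mathbf q)=\sum_{j=1}^n\int_{q_{j+1}}^{q_j}s_j\,\big(p_j-c'(q)\big)\,dq .$$
The maximum over qualities is
$$\Phi(P)=\int_0^{\bar q}\max_{0\le j\le n}s_j\,\big(p_j-c'(q)\big)\,dq, \tag{1}$$
where $s_0=0$ and the term $j=0$ is zero. Indeed, the maximizing index falls as $q$ rises, so it defines an ordered vector $\mathbf q$, and this vector is the unique maximizer.

Call pool $j$ *active* if its term in (1) is the unique maximum for some $q$. Equivalently, $q_j>q_{j+1}$ at the maximizer. If all pools are active, terms $j$ and $j-1$ cross at $q_j$, so
$$c'(q_1)=p_1,\qquad c'(q_j)=p_j-\frac{s_{j-1}}{m_j}\,(p_{j-1}-p_j)\quad(j\ge2). \tag{2}$$

**Proposition 1.** *Every outcome that sells $N$ items satisfies one of the following.*

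*(a) Its profit is strictly less than $\Phi(P)$ for some partition $P$ with at most $N+1$ pools.*

*(b) There is a partition $P$ with $N$ pools such that, almost surely, item $j$ is bought exactly on pool $j$. Moreover $t_j-t_{j+1}\le p_j(q_j-q_{j+1})$ for all $j$, where $t_{N+1}=0$. Hence profit is at most $\Pi(P,\mathbf q)\le\Phi(P)$.*

**Proposition 2.** *Suppose that every pool of $P$, except possibly the top one, has gap at least $b$. Then for every $\mathbf q$ some outcome earns $\Pi(P,\mathbf q)$. In particular, some outcome earns $\Phi(P)$.*

## 4 Low Bias

### 4.1 The Original Statement

Let $\hat b$ be the largest gap among the served pools when the seller designs the signal herself. For $b<\hat b$, KL assert the following.

- **Claim A** (their Proposition 5). An optimal outcome pools the served types in consecutive intervals, starting from the top, each with gap exactly $b$. Each upgrade is priced per unit at the mean of its pool, and qualities solve the resulting discrete screening problem.
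- **Claim B** (their Proposition 6). The number of items is the largest one for which this construction gives positive qualities, and it rises as $b$ falls.

**Example 1.** Let $F$ be uniform and $c(q)=q^2/2$, so that $\hat b=1/3$. Let $b=1/5$. Claim A allows only the pools $[3/5,1]$ and $[1/5,3/5]$, with qualities $4/5$ and $0$. The profit is $0.128$.

Take instead the pools $[0.98,1]$ and $[0.58,0.98]$, with prices $0.99$ and $0.78$. The lower pool has gap $b$, so Proposition 2 applies. The qualities $0.99$ and $0.77$ sell for $0.8184$ and $0.6006$, and the profit is
$$0.02\,(0.8184-0.49005)+0.4\,(0.6006-0.29645)=0.128227 .$$
An optimal outcome exists by Proposition 4 below, so Claim A is false.

KL's argument takes the slope of the dual price function on each pool to equal the quality sold there. This forces $x_j=p_j-b$. In the example, however, $x_1=0.98$ and $p_1-b=0.79$.

### 4.2 What Survives

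A limiting form of Claim B needs no assumption beyond Section 2.

**Proposition 3.** *For every $N$ there is $b_N>0$ such that, for $b<b_N$, no outcome that sells at most $N$ items is optimal.*

For an exact characterization we use the following condition, which quadratic cost satisfies.

**Assumption 1.** The prior is uniform, $c'$ is concave, and all difference quotients of $c'$ lie in $[\gamma,2\gamma]$ for some $\gamma>0$.

Under a uniform prior, a pool has gap $b$ exactly when it has length $2b$.

**Proposition 4.** *Under Assumption 1, an optimal outcome exists for every $b>0$. Every optimal outcome has the following form.*

*(i) The served types are pooled in consecutive intervals. The top pool is $[1-a,1]$ for some $a\in(0,2b]$, and every other pool has length $2b$.*

*(ii) Every buyer of item $j$ has posterior mean $w_j$, and $t_j-t_{j+1}=w_j(q_j-q_{j+1})$.*

*(iii) Qualities satisfy (2) with $p_j=w_j$. For one more pool of length $2b$, the right side of (2) would be at most $c'(0)$.*

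Claim A is the case $a=2b$. In general, the proof shows that $a$ solves a one-variable maximization problem.

## 5 The Uniform-Quadratic Environment

Here KL's conclusion that variety expands is correct, although new items enter at different values of $b$.

**Proposition 5.** *Let $F$ be uniform, $c(q)=q^2/2$ and $0<b\le1/3$. Every optimal outcome sells exactly*
$$N(b)=\left\lceil \frac14\Big(\frac1b+1-\sqrt3\Big)\right\rceil$$
*items, so the number of items weakly rises as $b$ falls. Moreover, for each integer $k\ge1$:*

*(i) if $4k-1\le 1/b\le 4k-1+\sqrt3$, then $a=2b$ and Claim A holds;*

*(ii) if $|1/b-(4k+1)|<2-\sqrt3$, then $a<2b$ and Claim A fails.*

For instance, the second item enters when $b$ falls below $1/(3+\sqrt3)\approx0.211$, rather than $1/5$. By part (ii), Claim A fails for arbitrarily small biases.

## 6 Discussion: Variety Can Shrink

Shortening the top pool moves all lower pools up, which can make room for another item at the bottom. When the seller returns to a full top pool, that item can disappear.

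**Proposition 6.** *Let $F$ be uniform, $\bar q=2$ and $c'(q)=\min\{q,\;q/2+1/22\}$. Then $\hat b>2/11$. Optimal outcomes exist, and they sell three items at $b=2/11$ but two items at $b=1/8$.*

Thus the monotonicity in Claim B fails even under Assumption 1.

## 7 Conclusion

Under Assumption 1, KL's characterization needs one extra parameter, the length of the top pool. That parameter preserves their comparative static under quadratic cost but can reverse it under other costs. We leave open the form of the optimum outside Assumption 1, where a maximizer of $\Phi$ might not satisfy the hypothesis of Proposition 2.

## Appendix

### Proof of Proposition 1

A distribution of posterior means is induced by some signal if and only if it is a mean-preserving contraction of $F$ (see Gentzkow and Kamenica, 2016). For means $v_1\ge\dots\ge v_n$ with positive masses $m_j$ summing to one, this condition reads
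$$\sum_{i\le j}m_iv_i\le\int_{x_j}^1\theta\,dF\quad\text{for all }j,\text{ with equality at }j=n, \tag{3}$$
where $x_j=F^{-1}(1-s_j)$. If (3) binds at $j$, comparison with the constraints at $j-1$ and $j+1$ gives
$$v_j>x_j>v_{j+1}, \tag{4}$$
the second inequality being absent when $j=n$.

Fix an outcome and merge all signal realizations that lead to the same item. Each item is chosen on an interval of means, so choices and payoffs are unchanged. Let the chosen items, possibly including $(0,0)$, have qualities $q_1>\dots>q_n$, masses $m_j>0$ and means $v_1>\dots>v_n$. Put
$$(q_{n+1},t_{n+1})=(0,0),\qquad d_j=q_j-q_{j+1},\qquad \tau_j=t_j-t_{j+1}.$$
Revenue is $\sum_js_j\tau_j$, and the buyer's optimality gives $\tau_j\le v_jd_j$.

Cut the list of items after every index at which (3) binds, and call the pieces *blocks*. A block $B=\{k+1,\dots,l\}$ has the same mass and mean as the interval $[x_l,x_k]$.

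*Step 1: one deviation.* We claim that
$$t_j-t_{l+1}\le(x_l+b)(q_j-q_{l+1})\qquad\text{for all }j\in B. \tag{5}$$
Let $\theta_\varepsilon$ be the mean of the lowest mass $\varepsilon$ of types in $[x_l,x_k]$. Move mass $\varepsilon$ from the atom $v_j$ to a new atom at $\theta_\varepsilon$, and raise the remainder of the old atom to preserve the mean. For small $\varepsilon$, the old atoms keep their order, and by (4) the new atom comes directly after atom $l$. The constraints (3) at $j,\dots,l-1$ remain slack. The constraint at $l$ binds by the choice of $\theta_\varepsilon$, the one at the new atom is the old constraint at $l$, and the rest are unchanged. The deviation is therefore feasible.

The intermediary's payoff is the buyer's payoff plus $bq$, and the chosen quality rises with the mean. So he gets at least the value of item $j$ at the raised atom, and at least that of item $l+1$ at the new atom. His gain is at least
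$$\varepsilon\big[t_j-t_{l+1}-(\theta_\varepsilon+b)(q_j-q_{l+1})\big].$$
This cannot be positive, and letting $\varepsilon\to0$ gives (5).

If all blocks are singletons, (3) binds everywhere, so the top $j$ items are bought exactly by the types above $x_j$. Then (5) and $\tau_j\le v_jd_j$ give alternative (b). Assume from now on that some block has at least two items.

*Step 2: regrouping.* We split each block $B$ into groups of consecutive items, and give the group $\{i,\dots,i'\}$ the pool $[x_{i'},x_{i-1}]$. Let $p(j)$ and $s(j)\ge s_j$ be the price and cumulative mass of the pool given to $j$'s group. We choose the groups so that
$$\sum_{j\in B}s_j\tau_j\le\sum_{j\in B}s_jd_j\,p(j), \tag{6}$$
and so that either (6) is strict or $B$ is a single group.

Suppose $[x_l,x_k]$ has gap at least $b$. Take a single group, whose price is $x_l+b$. Then (6) follows from (5), the identity
$$\sum_{j\in B}s_j\tau_j=s_k(t_{k+1}-t_{l+1})+\sum_{j\in B}m_j(t_j-t_{l+1}),$$
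and the same identity for qualities.

Suppose instead that the gap is below $b$. The gap of an interval $[x,y]$ rises with $y$. It weakly falls with $x$, because the prior truncated at $y$ has the increasing hazard rate $\frac{f}{1-F}\cdot\frac{1-F}{F(y)-F}$, and hence a decreasing mean residual life. So every subinterval of $[x_l,x_k]$ has price equal to its mean.

Now maximize the linear function $\sum_{j\in B}s_jd_jv'_j$ over the polytope of weakly decreasing vectors $(v'_j)_{j\in B}$ that satisfy (3) with equality at $l$. Each of the $|B|-1$ interior indices $j$ carries two constraints, namely (3) and $v'_j\ge v'_{j+1}$. By (4), they cannot both bind. A vertex needs $|B|-1$ binding constraints, so exactly one binds at each index. A vertex therefore divides $B$ into groups with $v'_j=p(j)$.

The original vector $v$ lies in the relative interior of the polytope. If the linear function is not constant, a maximizing vertex gives (6) strictly. If it is constant, take the vertex with a single group.

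*Step 3: summing up.* Let $P$ consist of the pools of all groups. By (6), profit is at most
$$\sum_j\int_{q_{j+1}}^{q_j}s_j\big(p(j)-c'(q)\big)dq\;\le\;\sum_j\int_{q_{j+1}}^{q_j}\max\big\{0,\;s(j)\big(p(j)-c'(q)\big)\big\}dq\;\le\;\Phi(P).$$
Consider a block with at least two items. Either (6) is strict, or its top item has $d_j>0$ and $0<s_j<s(j)$, which makes the first inequality above strict. This gives alternative (a). ∎

### Proof of Proposition 2

Let $d_j=q_j-q_{j+1}$ and $t_j=\sum_{i\ge j}p_id_i$. Since $x_j<p_j\le w_j<x_{j-1}$, prices decrease in $j$. The buyer therefore takes upgrade $j$ on the event $A_j$ that his posterior mean is at least $p_j$. The signal that reveals the pool, with all unserved types pooled together, gives $A_j=\{\theta\ge x_j\}$ and profit $\Pi(P,\mathbf q)$.

Under any signal, the intermediary receives
$$\sum_jd_j\Big(\mathbb E\big[(\theta-x_j)\mathbf 1_{A_j}\big]+(x_j+b-p_j)\Pr(A_j)\Big).$$
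The event $\{\theta\ge x_j\}$ maximizes the first term. The second term vanishes unless $j=1$ and $p_1=w_1<x_1+b$. In that case it is also maximized, because an event on which $\theta$ has mean at least $w_1$ has probability at most $s_1$. So revealing the pool is optimal. ∎

### Proof of Proposition 3

Let $\Phi_0$ be (1) with $x_j$ in place of $p_j$, so that $\Phi_0\le\Phi\le\Phi_0+b\bar q$. By compactness, $\Phi_0$ attains a maximum $M$ over lists of $N+1$ cutoffs in $[0,1]$.

From a maximizing list, discard repetitions and cutoffs equal to $1$. Add a cutoff $x<1$ above all remaining cutoffs and above $c'(0)$. Where $c'(q)$ is just below $x$, the integrand was zero and is now positive. The new partition $P'$ thus has $\Phi_0(P')>M$.

Let $b$ be smaller than every gap of $P'$ and than $(\Phi_0(P')-M)/\bar q$. By Proposition 2, some outcome earns more than $M+b\bar q$. By Proposition 1, no outcome with at most $N$ items does. ∎

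### Proof of Proposition 4

#### Preliminaries

Under a uniform prior, a partition is a *chain* $0=s_0<s_1<\dots<s_n$, with
$$m_j=s_j-s_{j-1},\qquad p_j=1-s_j+\min\{b,m_j/2\}\le1-s_j/2 .$$
We use these formulas and (1) for all chains, dropping the restriction $s_n\le1$ for now. Points beyond $2$ are never active and can be ignored. Deleting an inactive point weakly raises the next price, so it cannot lower $\Phi$.

Put $y=(1+b-c'(q))/2$. Completing the square gives
$$s_j\big(p_j-c'(q)\big)=y^2-\ell_j(y),\qquad \ell_j(y)=(y-s_j)^2+s_j\,(b-m_j/2)_+ . \tag{7}$$
Maximizing $\Phi$ thus means minimizing $\int\ell\,d\mu$, where $\ell=\min_{j\ge0}\ell_j$ and $\mu$ is the image of Lebesgue measure under $q\mapsto y$. Because $c'$ is concave and $c'(\bar q)\ge1$, the measure $\mu$ has a weakly decreasing density on $[b/2,\infty)$.

**Lemma 1.** *Suppose all pools of a chain are active and $m_k\ge2b$. Replacing the points after $s_k$ by $s_k+2b,\,s_k+4b,\dots$ weakly raises $\Phi$. The gain is strict if $m_j\ne2b$ for some $j>k$.*

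*Proof.* Appending points cannot lower $\Phi$. Increasing $k$ if necessary, we may therefore assume that $k<n$ and $m_{k+1}\ne2b$. Since $\ell_k(y)=(y-s_k)^2$, later points are irrelevant for $y\le s_k$ and earlier points are irrelevant for $y\ge s_k$.

Fix $r\in(0,b]$ and $j>k$. We claim that
$$\ell_j(y)>r^2\quad\text{if }y<s_{j-1}+2b-r,\text{ and also at equality if }m_j\ne2b. \tag{8}$$
This is clear if $m_j\ge2b$. Otherwise let $\delta=2b-m_j\in(0,2b)$. Then $s_j\ge4b-\delta$, so the second term of $\ell_j$ is at least $2b\delta-\delta^2/2>b\delta$. If $\delta>r$, this already exceeds $r^2$. If $\delta\le r$, then $s_j-y\ge r-\delta$, and
$$\ell_j(y)\ge(r-\delta)^2+2b\delta-\delta^2/2\ge r^2+\delta^2/2 .$$

Also, $\{\ell_j\le r^2\}\subseteq[s_j-r,s_j+r]$. So the set $\{y\ge s_k:\ell(y)\le r^2\}$ consists of $[s_k,s_k+r]$ followed by intervals of length at most $2r$, each preceded by a hole of length at least $2b-2r$. For the new chain, all these bounds are equalities. To collect a given length of the set, starting from $s_k$, one must thus cross at least as many holes under the old chain, each at least as long. Hence the new set has at least as much length in every interval $[s_k,T]$. As $\mu$ has a decreasing density, it also has at least as much $\mu$-measure.

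For $r>b$, the new set is all of $[s_k,\infty)$. By (8) with $r=b$, the old $\ell$ exceeds $b^2$ just to the right of $s_k+b$. The support of $\mu$ extends there, because pool $k+1$ is active and, by (8), $\ell_{k+1}<\ell_k$ only to the right of $s_k+b$. So the comparison is strict for $r$ slightly above $b$. Integrating over $r$ shows that $\int\ell\,d\mu$ strictly falls. ∎

For $a\in(0,2b]$, let $C_a$ be the chain $a,\,a+2b,\,a+4b,\dots$

**Lemma 2.** *Suppose a chain with $n$ pools, all active, maximizes $\Phi$ among chains with at most $n$ pools. Then it is an initial segment of some $C_a$, or it is strictly worse than some $C_a$.*

*Proof.* If $m_1=2b$, apply Lemma 1 with $k=1$.

If $m_1>2b$, apply Lemma 1 with $k=1$ and then insert the positive points among $s_1-2b,\,s_1-4b,\dots$ This produces some $C_a$ and leaves the existing prices unchanged. The new top price exceeds the old one, so the integrand of (1) rises strictly where $c'(q)$ lies between the two.

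Now let $a=m_1<2b$. If $n=1$, we are done. Otherwise, by Lemma 1 with $k=2$, it suffices to show that $m=m_2$ equals $2b$. Start from the optimal qualities and vary only $a$ and $q_2$, holding $s=s_2$ fixed. Up to a constant, $\Pi$ equals
$$H(a,q_2)=(q_1-q_2)\,a(1-a/2)+(q_2-q_3)\,s\,p_2-a\,c(q_1)-(s-a)\,c(q_2),$$
which must be at an interior local maximum.

Suppose $m>2b$. Then $p_2=1-s+b$ does not depend on $a$. We have $p_2<1-3a/2$ and $p_1-p_2>m/2$. So (2) gives $c'(q_2)<1-2a$ and $c'(q_1)=1-a/2$. By the bounds on the slope of $c'$,
$$H_a=\int_{q_2}^{q_1}\big(1-a-c'(q)\big)\,dq\ge\frac{a^2}{4\gamma}-\frac{a^2}{8\gamma}>0,$$
a contradiction.

Suppose $m<2b$. Then $p_2=1-(s+a)/2$, and (2) gives $c'(q_1)-c'(q_2)=s^2/(2m)$. Hence
$$H_{aa}=-(q_1-q_2),\qquad H_{qq}=-m\,c''(q_2),\qquad H_{aq}=-\frac{m^2+s^2}{2m}.$$
Since $q_1-q_2\le s^2/(2m\gamma)$, $c''\le2\gamma$ and $m<s$, we get $H_{aa}H_{qq}\le s^2<H_{aq}^2$. The Hessian is indefinite, again a contradiction. If $c'$ has a kink at $q_2$, use its right derivative and choose the sign of the improving direction so that $q_2$ rises. ∎

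#### Completing the proof

The function $a\mapsto\Phi(C_a)$ is continuous and tends to $\Phi(C_{2b})$ as $a\to0$. It therefore attains a maximum $V>0$ on $(0,2b]$.

For each $n$, compactness gives a best chain with at most $n$ pools, and deleting inactive points makes all its pools active. By Lemma 2, no chain has a value above $V$. It also follows that every chain of value $V$ with all pools active is an initial segment of a maximizing $C_a$. Such a chain exists: delete the inactive points of a maximizing $C_a$.

This chain has $s_n\le1$. Otherwise $p_n<1/2$, and lowering $s_n$ by a small $\varepsilon$ raises $p_n$ by at least $\varepsilon/2$. Term $n$ of (1) then rises by at least $\varepsilon[(s_n-\varepsilon)/2-p_n]>0$, contradicting optimality. So the chain is a partition. By Proposition 2 some outcome earns $V$, and by Proposition 1 that outcome is optimal.

Conversely, any optimal outcome earns $V$, so it falls under Proposition 1(b) with equality throughout. Its qualities are distinct, positive and maximize $\Pi$, so all its pools are active and (2) holds. Its chain is thus an initial segment of a maximizing $C_a$. This proves (i) and gives $p_j=w_j$.

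Equality also gives the transfers in (ii). Buyers of item $j$ then have posterior means that are at least $w_j$ and average to $w_j$, so these means equal $w_j$ almost surely.

Finally, the segment has the same value as $C_a$, so it consists exactly of the active pools of $C_a$. If (2) for the next pool exceeded $c'(0)$, appending that pool would raise the integrand of (1) near $q=0$. This proves (iii). ∎

### Proof of Proposition 5

Measure $y$ and $s_j$ in units of $b$, and $\ell$ in units of $b^2$. Put $\alpha=a/b\in(0,2]$ and $Y=(1+b)/(2b)\ge2$. Prices are below $1$, so $\ell(y)=y^2$ for $y\le1/2$. By (7),
$$\Phi=2b^3\int_0^Y\big(y^2-\ell(y)\big)\,dy .$$

Along $C_a$, on $[0,\alpha+2]$, the function $\ell$ is the minimum of $y^2$, $(y-\alpha)^2+\alpha(1-\alpha/2)$ and $(y-\alpha-2)^2$. The two switches occur at $(\alpha+2)/4$ and $(\alpha+2)(\alpha+4)/8$. The integral of $\ell$ over this interval is $K(\alpha)$, where
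$$K=\frac{(\alpha+2)^3(8-3\alpha)}{96},\qquad K'=\frac{(\alpha+2)^2(3-2\alpha)}{16},\qquad K''=\frac{(\alpha+2)(1-3\alpha)}{8}\le\frac14 .$$
Each further step of length $2$ adds $2/3$. So an initial segment with $n\ge2$ pools, all active, has
$$\int_0^Y\ell\,dy=K(\alpha)+\frac23(n-2)+\frac{\rho^3}{3},\qquad \rho=Y-\alpha-2(n-1). \tag{9}$$
Consider an optimal outcome with $N$ items.

*Case $\alpha=2$.* Pool $N$ is active and pool $N+1$ is not, so $2N-1<Y\le2N+1$. The same value is the limit of (9) with $n=N+1$ as $\alpha\to0$. The derivative of (9) there is $3/4-(Y-2N)^2$, and it cannot be negative. Hence
$$|Y-2N|\le\sqrt3/2. \tag{10}$$

*Case $\alpha<2$.* A single pool earns $a(1-a/2)^2/2$, which strictly increases for $a\le2b\le2/3$. So $N\ge2$. The first- and second-order conditions for (9) are
$$\rho^2=K'(\alpha),\qquad 2\rho\ge-K''(\alpha).$$
If $\rho\le0$, the second gives $\alpha\le1/3$ and $|\rho|\le1/8$. But $K'\ge3/4$ on $[0,1/3]$, which contradicts the first. So $\rho>0$, $\alpha<3/2$, and
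$$Y-2(N-1)=\alpha+\tfrac14(\alpha+2)\sqrt{3-2\alpha}.$$
The right side is concave in $\alpha$, with values $\sqrt3/2$ at $0$ and $3/2$ at $3/2$. Since $\sqrt{3-2\alpha}\le2-\alpha$, it is at most $\alpha+1-\alpha^2/4<2$. Hence
$$2(N-1)+\sqrt3/2<Y<2N. \tag{11}$$

In both cases $2(N-1)<Y-\sqrt3/2\le2N$, which is the formula for $N(b)$. Condition (i) says that $2k\le Y\le2k+\sqrt3/2$, which excludes (11). Condition (ii) says that $Y$ is farther than $\sqrt3/2$ from every even integer, which excludes (10). ∎

### Proof of Proposition 6

Assumption 1 holds with $\gamma=1/2$, so Proposition 4 applies. The inverse of $c'$ has slope $1$ below $1/11$ and slope $2$ above it. In the units of the previous proof,
$$\Phi=2b^3\sum_{i=1}^2\int_0^{Y_i}\big(y^2-\ell(y)\big)dy,\qquad Y_1=\frac{1+b}{2b},\quad Y_2=\frac{10/11+b}{2b}. \tag{12}$$

*Two items at $b=1/8$.* Both $Y_1=9/2$ and $Y_2=91/22$ lie in $[4,4+\sqrt3/2]$. By the previous proof, the chain $(2,4)$ maximizes both integrals, and it is the only maximizer of the first with all pools active. So two items are sold.

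*Three items at $b=2/11$.* Now $Y_1=13/4$ and $Y_2=3$. Along $C_a$ we have $\ell(y)=\operatorname{dist}(y-\alpha,2\mathbb Z)^2$ for $y\ge\alpha+1$. With $D(t)=\int_0^t\operatorname{dist}(y,2\mathbb Z)^2dy$, the optimal $\alpha$ therefore minimizes
$$J(\alpha)=2K(\alpha)+D(5/4-\alpha)+D(1-\alpha).$$

- We have $J(0)=J(2)$ and $J'(0)=-1/16$, so the minimum is below $J(2)$.
- On $[1,2]$, $K$ is concave with $K(1)>K(2)$, and $D$ is increasing. So $J\ge J(2)$ there.
- On $[1/4,1]$, the derivative $J'=2K'-(5/4-\alpha)^2-(1-\alpha)^2$ is concave, with endpoint values $5/256$ and $17/16$. So $J'>0$ there.

Every minimizer thus lies in $(0,1/4)$. Then $\alpha+3<Y_1<\alpha+5$, so exactly three pools are active.

*The bias is low.* Suppose $\hat b\le b=2/11$. Then the pools served without an intermediary have $p_j=w_j$, so the seller's profit in that problem is at most $\Phi$ of their partition. By (12) and $\ell\ge0$, this is at most
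$$\tfrac23b^3(Y_1^3+Y_2^3)=3925/15972<1/4 .$$
But without an intermediary she can pool $[1/3,1]$, charge $2/3$ per unit of quality, and earn $845/3267>1/4$. Hence $\hat b>2/11$. ∎
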